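# Sharp exponential bounds for bounded-shape partitions of n numbers with Schur convex objective functions

Claude

*Autonomous unpublished manuscript*

**Abstract** Suppose that $n$ nonnegative numbers are to be split into at most $p\le n$ parts, each with a prescribed range of sizes, so as to maximize a Schur convex function of the part sums. Chang, Chen, Guo, Hwang and Rothblum showed that it suffices to examine one partition for each nonmajorized shape-type, and they bounded the number of these types by $2^{p-1}$ for $p\ge4$.

We determine the logarithm of the largest possible number of types, as a function of both $n$ and $p$, up to an additive error of $O(n^{1/3}\ln n)$. As $p\to\infty$, the base 2 in the earlier bound is best possible exactly when $p\le(1+o(1))\sqrt n$. For $p\ge3\sqrt n$ the maximum is $\exp((c+o(1))\sqrt n)$, where $c$ is given by a one-variable maximization and $0.837<c<0.842$. The same exponents give the worst-case number of function evaluations needed to find an exactly optimal partition when the objective is given by an oracle. The lower bound holds for randomized algorithms, even if the objective is a symmetric norm.

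**Keywords** Bounded-shape partition · Schur convex function · Nonmajorized shape · Asymptotic enumeration · Oracle complexity

## 1. Introduction

Let $p\le n$ be positive integers and let $\theta_1,\ldots,\theta_n$ be nonnegative numbers. A partition $\pi=(\pi_1,\ldots,\pi_p)$ of $\{1,\ldots,n\}$ has *shape* $(|\pi_1|,\ldots,|\pi_p|)$ and vector of part sums
$$\theta^\pi=\Big(\sum_{j\in\pi_1}\theta_j,\ldots,\sum_{j\in\pi_p}\theta_j\Big).$$
An *instance* consists of $n$ and of integer bounds $0\le L_i\le U_i$ with $\sum L_i\le n\le\sum U_i$. An integer vector $s$ with sum $n$ is a *feasible shape* if $L_i\le s_i\le U_i$ for all $i$. Our upper bounds allow $L_i=0$. Our examples have positive lower bounds, so they also apply when parts must be nonempty.

Write $a_{[1]}\ge\cdots\ge a_{[p]}$ for the coordinates of $a\in\mathbb R^p$ in decreasing order, and put $S_k(a)=a_{[1]}+\cdots+a_{[k]}$. The vector $a$ *majorizes* $b$ if $S_k(a)\ge S_k(b)$ for all $k$, with equality for $k=p$. It does so *strictly* if some inequality is strict. A function is *Schur convex* if it is nondecreasing under majorization (see Marshall and Olkin (1979)). The problem is to maximize $f(\theta^\pi)$, for a Schur convex $f$, over the partitions with feasible shape.

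A feasible shape is *nonmajorized* if no feasible shape strictly majorizes it. Feasible shapes that differ by a permutation of coordinates are *equivalent*, and the equivalence classes are the *shape-types*. Let $M(n,p)$ be the largest number of nonmajorized shape-types in an instance with $n$ elements and at most $p$ parts.

Hwang and Rothblum (2005) solved the optimization problem when one feasible shape majorizes all others. Chang et al. (2006) showed that in general one partition per nonmajorized shape-type suffices. They proved that there are at most $2^{p-1}$ such types for $p\ge4$, and gave enumeration algorithms with running time exponential in $p$. They also conjectured the bound $\binom{p-1}{\lfloor(p-1)/2\rfloor}$. That conjecture concerns a polynomial factor and is not addressed here.

Their proof passes through families of sets in which any two members contained in a third are comparable. By a theorem of Carroll and Katona (2008), such a family has at most $(1+2/p+O(p^{-2}))\binom p{\lfloor p/2\rfloor}$ members. The second-order term for the related fork-free families was recently determined by Zhan et al. (2026). Since every antichain satisfies the condition, this route cannot lower the base 2. In terms of $n$, shape-types are integer partitions, so the estimate of Hardy and Ramanujan (1918) gives $\ln M(n,p)\le\pi\sqrt{2n/3}\approx2.565\sqrt n$. On the algorithmic side, Hwang et al. (1999) gave a polynomial algorithm for convex $f$ and fixed $p$. Onn (2021) gave exponential oracle lower bounds for arbitrary $f$, which need not be Schur convex.

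In this paper we find the exponential order of $M(n,p)$. For $x,y\ge0$ and integers $m\ge 0$, put
$$\psi_m(x,y)=\ln\sum_{r=0}^m e^{-(m-r)x-ry},\qquad \psi(x,y)=\sup_{m\ge0}\psi_m(x,y).$$
For positive real $n,p,z$, put
$$G_z(n,p)=\inf_{\beta>0,\ \mu\ge0}\Big\{\beta n+\mu p+\int_0^z\psi\big(\beta x+\mu,\ \beta(2z-x)+\mu\big)\,dx\Big\}.\tag{1.1}$$
Let $G(n,p)=\sup_{z>0}G_z(n,p)$ and $C(\lambda)=G(1,\lambda)$. We prove that, uniformly for $1\le p\le n$,
$$\ln M(n,p)=\sqrt n\;C(p/\sqrt n)+O(n^{1/3}\ln n).\tag{1.2}$$
The function $C(\lambda)$ equals $\lambda\ln2$ for $\lambda\le1$ and is strictly smaller than $\lambda\ln 2$ for $\lambda>1$. For $\lambda\ge3$ it has the constant value
$$c=2\Big(\sup_{\tau>0}\Phi(\tau)\Big)^{1/2},\qquad\text{where }\ \Phi(\tau)=\int_0^\tau\psi(x,2\tau-x)\,dx,\tag{1.3}$$
and $0.837<c<0.842$. The right-hand side of (1.2) is also the logarithm of the worst-case number of evaluations of $f$ needed for exact optimization in the oracle model.

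Our examples extend Example 3.2 of Chang et al., in which the size ranges have a common midpoint, by repeating each range a suitable number of times. The main step is to show that no instance does much better. It uses a coarse description of a monotone staircase, a device familiar from limit-shape problems such as that of Corwin and Parekh (2019). Our use of the Shapley–Folkman lemma to control a duality gap follows Aubin and Ekeland (1976). The oracle bound uses the standard method of hiding a local change in the objective (see Nemirovsky and Yudin (1983)).

Section 2 constructs the examples, and Section 3 reduces arbitrary instances to them. Section 4 proves (1.2), and Section 5 studies $C$ and $c$. Section 6 gives the algorithm and the matching oracle bound.

## 2. Concentric instances

This section describes instances with many nonmajorized shape-types and introduces the quantity that counts them.

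Let $d\ge0$ and $m_1,\ldots,m_d\ge0$ be integers. A *concentric instance* has $m_k$ parts with range $[k,\,2d+1-k]$ for $k=1,\ldots,d$. It may have one further part, whose size is fixed and positive. A feasible shape is *extreme* if every part is at one of its bounds.

A *selection* is an integer vector $r=(r_1,\ldots,r_d)$ with $0\le r_k\le m_k$. Its *weight* is
$$w(r)=\sum_{k=1}^d\big[(m_k-r_k)k+r_k(2d+1-k)\big].\tag{2.1}$$
This is the total size of the non-fixed parts when $r_k$ of those with the $k$th range are at their upper bound and the rest are at their lower bound.

**Lemma 2.1.** *In a concentric instance, every extreme shape has the largest Euclidean norm among feasible shapes and is nonmajorized. Extreme shapes with different selections are inequivalent.*

**Proof:** Every non-fixed range has midpoint $d+\frac12$. Hence an extreme shape maximizes each term of $\sum_i(s_i-d-\frac12)^2$. As $\sum_i s_i=n$, it also maximizes $\sum_i s_i^2$. Strict majorization strictly increases the sum of squares, so the shape is nonmajorized. After the size of the fixed part is removed from the multiset of sizes, the value $2d+1-k$ occurs exactly $r_k$ times. Thus the shape-type determines $r$. □

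*Example 2.1.* Take two parts with range $[1,4]$, six with range $[2,3]$, and $n=20$. The selections $(0,6)$, $(1,3)$ and $(2,0)$ give the shapes $(1,1,3,3,3,3,3,3)$, $(1,4,2,2,2,3,3,3)$ and $(4,4,2,2,2,2,2,2)$. Each has sum of squares 56.

For real $t\ge0$ and integer $q\ge0$, define
$$Z(t,q)=\max\ \#\{\text{selections } r:\ w(r)\le t\},\tag{2.2}$$
where the maximum is over all $d$ and $m_1,\ldots,m_d$ with $\sum m_k\le q$. The choice $d=0$ shows that $Z(t,q)\ge1$.

**Corollary 2.2.** *If $n\ge t+1$, then some concentric instance with $n$ elements and at most $q+1$ parts has at least $Z(t,q)/(t+1)$ pairwise inequivalent extreme shapes.*

**Proof:** At least $Z(t,q)/(t+1)$ of the selections counted in (2.2) have a common weight $w_0$. Give the fixed part size $n-w_0$ and apply Lemma 2.1. □

*Example 2.2.* Let $2\le p\le\sqrt n$, $d=p-1$ and $m_1=\cdots=m_d=1$. Complementary selections have weights summing to $d(2d+1)$, so at least $2^{d-1}$ selections have weight at most $t=d(d+\frac12)$. Since $t+1\le p^2\le n$,
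$$M(n,p)\ge 2^{p-2}/p^2\qquad\text{for } 2\le p\le\sqrt n.\tag{2.3}$$

## 3. Reduction to concentric instances

We now show that $Z$ also bounds the number of nonmajorized shape-types of an arbitrary instance, up to a factor $\exp(O(n^{1/3}\ln n))$.

Fix an instance with $n$ elements and at most $p\le n$ parts. Replacing $U_i$ by $\min\{U_i,n\}$ does not change the feasible shapes, so assume $U_i\le n$. Number the parts so that the pairs $(L_i,U_i)$ are lexicographically nondecreasing. Part $i$ is *floating* if $L_i<U_i$. In a shape $s$, a floating part is *upper*, *lower* or *middle* according as $s_i=U_i$, $s_i=L_i$ or $L_i<s_i<U_i$.

From each nonmajorized shape-type choose one feasible shape that maximizes $\sum_i i\,s_i$, and call it *canonical*. Part (a) of the next lemma is contained in Lemma 2.4 of Chang et al. (2006).

**Lemma 3.1.** *Let $s$ be a canonical shape.*

*(a) If $i\ne j$, $s_i>L_i$ and $s_j<U_j$, then $s_i>s_j$. In particular, $s$ has at most one middle part.*

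*(b) If $i<j$, $U_i\le U_j$ and $i$ is upper, then $j$ is not lower.*

**Proof:** (a) If $s_i\le s_j$, moving one unit from part $i$ to part $j$ gives a feasible shape that strictly majorizes $s$. Two middle parts would each have to be larger than the other.

(b) Suppose $j$ is lower. By (a) and the numbering of the parts,
$$L_i\le L_j=s_j<s_i=U_i\le U_j.$$
Exchanging $s_i$ and $s_j$ therefore gives an equivalent feasible shape. The exchange increases $\sum_l l\,s_l$, a contradiction. □

Thus a monotone staircase in the $(L,U)$-plane separates the upper parts from the lower parts. We record its height only once in every $K$ columns, where $K=\lceil n^{1/3}\rceil$. For a set $A$ of floating parts and $j=0,1,2,\ldots$, let
$$u_j(A)=\min\big(\{U_i:\ i\in A,\ L_i<jK\}\cup\{n+1\}\big).$$
This sequence is nonincreasing and starts at $n+1$. Let $v$ be its final value. If $A\neq\emptyset$, some $i\in A$ has $L_i<U_i=v$. Hence, in all cases,
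$$u_j(A)=v\qquad\text{for all } j\ge J,\quad\text{where } J=\lceil v/K\rceil.\tag{3.1}$$
The *signature* of a canonical shape consists of the index of its middle part, if there is one, and the sequence $(u_j(A))_{j\ge0}$, where $A$ is its set of upper parts.

**Lemma 3.2.** *If $A$ is the set of upper parts of a canonical shape, then some $A'\subseteq A$ with $|A'|\le K$ has $u_j(A')=u_j(A)$ for all $j$. Consequently, at most $(n+1)^{K+1}$ signatures occur.*

**Proof:** For each $j$ with $u_j(A)<u_{j-1}(A)$, put into $A'$ one part attaining the minimum that defines $u_j(A)$. Then $A'$ and $A$ give the same sequence. If $v\le K^2$, then (3.1) gives $|A'|\le J\le K$. If $v>K^2$, then every part in $A'$ has size greater than $K^2$, so $|A'|\le n/K^2\le K$. There are at most $(n+1)^K$ choices for $A'$ and at most $n+1$ choices concerning the middle part. □

**Lemma 3.3.** *At most $(n+1)^{2K}Z(n,p)$ canonical shapes have a given signature.*

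**Proof:** Fix a signature with sequence $(u_j)$, and let $v$ and $J$ be as in (3.1). Consider a floating part $i$ other than the middle part, and let $j$ satisfy $(j-1)K\le L_i<jK$.

If $U_i<u_j$, then $i$ is lower, by the definition of $u_j$. If $U_i\ge u_{j-1}$, then $u_{j-1}\le n$, so some upper part $i'$ has $L_{i'}<L_i$ and $U_{i'}\le U_i$. In that case $i$ is upper, by Lemma 3.1(b). The parts not decided by the signature therefore lie in the boxes
$$(j-1)K\le L_i<jK,\qquad u_j\le U_i<u_{j-1}\qquad(j=1,\ldots,J).$$

Divide the undecided parts in box $j$ into $\min\{K,\,u_{j-1}-u_j\}$ *classes*, some possibly empty. If $K\le u_{j-1}-u_j$, use one class for each possible lower bound. Otherwise use one class for each possible upper bound. Within a class, $U_i$ is nondecreasing in $i$. By Lemma 3.1(b), the upper parts of a class are those with the largest indices. The size of the middle part is determined by the total $n$. Hence the shape is determined by the number of upper parts in each class.

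List the classes as $Q_1,\ldots,Q_T$, in order of increasing $j$. Then $T\le JK\le v+K-1$. Suppose that $Q_h$ belongs to box $j$. Then $h\le jK$, and counting the later classes gives
$$T-h\le K-1+\sum_{l>j}(u_{l-1}-u_l)=K-1+u_j-v.$$
Every $i\in Q_h$ consequently satisfies
$$L_i\ge h-K,\qquad U_i\ge u_j\ge 2T-h-2K+2.\tag{3.2}$$

Put $d=\max\{T-2K,0\}$. For $k=1,\ldots,d$, let $m_k=|Q_{K+k}|$ and let $r_k$ be the number of upper parts in $Q_{K+k}$. By (3.2), the parts of this class have $L_i\ge k$ and $U_i\ge2d+1-k$. Summing the sizes of the parts in these $d$ classes gives $w(r)\le n$. Since $\sum m_k\le p$, there are at most $Z(n,p)$ possibilities for $r$. At most $2K$ classes remain, and each allows at most $n+1$ possibilities. □

Lemmas 3.2 and 3.3 give the reduction.

**Theorem 3.4.** *For $1\le p\le n$,*
$$M(n,p)\le(n+1)^{3\lceil n^{1/3}\rceil+1}\,Z(n,p).$$

## 4. The number of nonmajorized shape-types

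It remains to estimate $Z$. We begin with some properties of the functions in (1.1).

Each $\psi_m$ is convex and nonincreasing in both arguments, and so is $\psi$. Comparison with a geometric series gives
$$0\le\psi(x,y)\le-\ln(1-e^{-y})\le\ln(1+1/y)\qquad(y>0).\tag{4.1}$$
Thus $\Phi(\tau)\le\tau\ln(1+1/\tau)\le1$, and $c$ is finite. It is positive because $\psi_1>0$ near the origin. Comparison with $(e^{-x}+e^{-y})^m$ gives
$$\psi(x,y)=0\qquad\text{if } e^{-x}+e^{-y}\le1.\tag{4.2}$$

**Lemma 4.1.** *The function $G$ is nondecreasing in each argument, and $G(\alpha^2n,\alpha p)=\alpha G(n,p)$ for $\alpha>0$. In particular, $G(n,p)=\sqrt n\,C(p/\sqrt n)$. Further,*
$$0\le G(n,p)\le\min\{p\ln2,\ c\sqrt n\}.$$

**Proof:** Monotonicity and nonnegativity are immediate. For the scaling, replace $(z,x,\beta)$ in (1.1) by $(\alpha z,\alpha x,\beta/\alpha)$. Taking $\mu=\ln2$ and letting $\beta\to0$ gives the bound $p\ln2$, by (4.2). For $\mu=0$, the expression in braces in (1.1) is
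$$\beta n+\Phi(\beta z)/\beta\le\beta n+c^2/(4\beta).$$
Now take $\beta=c/(2\sqrt n)$. □

**Lemma 4.2.** *For positive integers $n$ and $p$, $\ln Z(n,p)\le G(n,p)$.*

**Proof:** The case $d=0$ in (2.2) is trivial. Let $d\ge1$, $\sum m_k\le p$, $\beta>0$ and $\mu\ge0$. The quantity $\exp\big(\beta(n-w(r))+\mu(p-\sum m_k)\big)$ is at least 1 whenever $w(r)\le n$. Summing it over all selections shows that the number with $w(r)\le n$ is at most
$$\exp\Big(\beta n+\mu p+\sum_{k=1}^d\psi\big(\beta k+\mu,\ \beta(2d+1-k)+\mu\big)\Big).$$
For $x\in[k-1,k]$ we have $x\le k$ and $2d-x\le2d+1-k$. So the sum is at most the integral in (1.1) with $z=d$. Take the infimum over $\beta$ and $\mu$. □

For the converse we use the Shapley–Folkman lemma (see Starr (1969)). It states that, for nonempty sets $A_1,\ldots,A_d\subseteq\mathbb R^3$, every point of $\sum_k\operatorname{conv}A_k$ can be written as $\sum_k a_k$ with $a_k\in\operatorname{conv}A_k$ for all $k$ and $a_k\in A_k$ for all but at most three $k$. We also use the Gibbs formula for the entropy $H$ of random variables $X$ on a given finite set:
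$$\max_X\ \{H(X)-\mathbb E\,\varphi(X)\}=\ln\sum_r e^{-\varphi(r)}.\tag{4.3}$$

**Lemma 4.3.** *For all sufficiently large real $t$, uniformly over integers $q\ge1$,*
$$\ln Z(t+t^{5/6}\ln t,\ q)\ge G(t,q)-O(t^{1/3}\ln t).$$

**Proof:** We prove the inequality for each $G_z(t,q)$, with an error independent of $z$. If $z<2$, taking $\beta=1/t$ and $\mu=0$ and using (4.1) gives $G_z(t,q)=O(\ln t)$, which suffices. So assume $z\ge2$ and put $d=\lfloor z\rfloor-1$.

*Step 1: duality.* For $k=1,\ldots,d$, let $A_k$ be the set of triples
$$\big(H(X),\ \ \mathbb E[(m-X)k+X(2d+1-k)],\ \ m\big),$$
where $m\ge0$ is an integer and $X$ is a random variable on $\{0,\ldots,m\}$. By concavity of the logarithm, every $(h,w,m)\in\operatorname{conv}A_k$ satisfies
$$0\le m\le w,\qquad 0\le h\le\ln(1+m).\tag{4.4}$$
Let $V$ be the supremum of $h$ over the points $(h,w,m)\in\sum_k\operatorname{conv}A_k$ with $w\le t$ and $m\le q$. It is finite by (4.4), and the origin is a strictly feasible point. The Lagrange multiplier theorem for convex programs, together with (4.3), yields $\beta,\mu\ge0$ such that
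$$V=\beta t+\mu q+\sum_{k=1}^d\psi\big(\beta k+\mu,\ \beta(2d+1-k)+\mu\big).\tag{4.5}$$

Use the pair $(\beta+1/t,\mu)$ in the definition of $G_z(t,q)$. For $x\in[k,k+1]$ we have $x\ge k$ and $2z-x\ge2d+1-k$, so the integral over this interval is at most the $k$th term of the sum in (4.5). The rest of $[0,z]$ has length less than 2, and there the integrand is at most $\ln(1+t)$ by (4.1). Hence
$$G_z(t,q)\le V+1+2\ln(1+t).$$

*Step 2: choice of the multiplicities.* Take a feasible point with $h\ge V-1$ and decompose it by the Shapley–Folkman lemma. Replace the at most three exceptional summands by the origin. By (4.4), this preserves feasibility and lowers $h$ by at most $3\ln(1+t)$. We obtain integers $m_k$ with $\sum m_k\le q$, and a random selection $X=(X_1,\ldots,X_d)$ with independent coordinates, such that
$$\mathbb E\,w(X)\le t,\qquad H(X)\ge G_z(t,q)-O(\ln t).\tag{4.6}$$
By (2.1), $\sum m_k\le t$ and $d\sum\mathbb EX_k\le t$.

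*Step 3: truncation.* Let $Y_k=X_k$ if $dX_k\le t^{2/3}$, and $Y_k=0$ otherwise. Put $\varepsilon_k=\Pr(X_k\ne Y_k)$. Markov's inequality gives $\sum\varepsilon_k\le t^{1/3}$. Apply (4.3) on $\{0,\ldots,m_k\}$ with $\varphi(0)=0$ and $\varphi(r)=2\ln t$ for $r\ne0$. This gives
$$H(X_k-Y_k)\le2\varepsilon_k\ln t+m_k/t^2.$$
By subadditivity of entropy,
$$H(Y)\ge H(X)-2t^{1/3}\ln t-1.\tag{4.7}$$

*Step 4: counting.* The weight $w(Y)$ has mean at most $t$. It is a nonnegative constant plus the sum of the independent variables $(2d+1-2k)Y_k$, which lie in $[0,2t^{2/3}]$. Its variance is therefore at most $2t^{5/3}$. With $\Delta=t^{5/6}\ln t$, Bernstein's inequality gives, for large $t$,
$$\Pr\big(w(Y)>t+\Delta\big)\le\exp\Big(-\frac{\Delta^2}{4t^{5/3}+\frac43t^{2/3}\Delta}\Big)\le\frac1t.$$
The total number of selections is $\prod(m_k+1)\le e^t$. Conditioning on whether $w(Y)>t+\Delta$, we obtain
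$$H(Y)\le\ln2+\ln Z(t+\Delta,q)+1.$$
Together with (4.6) and (4.7), this proves the lemma. □

**Theorem 4.4.** *Uniformly for $n\ge2$ and $1\le p\le n$,*
$$\ln M(n,p)=G(n,p)+O(n^{1/3}\ln n).$$
*Moreover, some concentric instance with $n$ elements and at most $p$ parts has at least $\exp(G(n,p)-O(n^{1/3}\ln n))$ pairwise inequivalent extreme shapes.*

**Proof:** The upper bound follows from Theorem 3.4 and Lemma 4.2. For the lower bound, Lemma 4.1 lets us assume that $p\ge2$ and that $n$ is large. Put $t=n-2n^{5/6}\ln n$, so that $t+t^{5/6}\ln t+1\le n$. Lemma 4.3 and Corollary 2.2, with $q=p-1$, give a concentric instance with at least
$$\exp\big(G(t,p-1)-O(n^{1/3}\ln n)\big)$$
pairwise inequivalent extreme shapes. These are nonmajorized by Lemma 2.1.

Let $\alpha=\min\{\sqrt{t/n},\,1-1/p\}$. By Lemma 4.1, $G(t,p-1)\ge\alpha G(n,p)$ and
$$(1-\alpha)G(n,p)\le\max\{(1-t/n)\,c\sqrt n,\ \ln2\}=O(n^{1/3}\ln n).\qquad\square$$

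## 5. The exponent and its largest value

In this section we find where $C(\lambda)$ leaves the line $\lambda\ln2$, estimate $c$, and show that $3\sqrt n$ parts suffice to attain it.

**Theorem 5.1.** *For $0<\lambda\le1$, $C(\lambda)=\lambda\ln2$. For $\lambda>1$,*
$$C(\lambda)\le\lambda\Big(\ln2-\tfrac14(1-1/\lambda)^2\Big).$$

**Proof:** For $\lambda\le1$, put $p=\lfloor\lambda\sqrt n\rfloor$ and let $n\to\infty$. Theorem 4.4, (2.3) and the monotonicity of $C$ give $C(\lambda)\ge\lambda\ln2$. Lemma 4.1 gives the reverse inequality.

Now let $\lambda>1$ and $\tau=1-1/\lambda$. If $z\le1$, take $\mu=\ln\frac32$ and let $\beta\to0$ in (1.1). Since $\max_m(m+1)(2/3)^m=4/3$,
$$G_z(1,\lambda)\le\lambda\ln\tfrac32+\ln\tfrac43=\lambda\big(\ln2-\tau\ln\tfrac43\big).$$
If $z\ge1$, take $\beta=\tau/z$ and $\mu=\ln(1+e^{-2\tau})$. The integrand vanishes by (4.2). Since $\mu=\ln2-\tau+\ln\cosh\tau\le\ln2-\tau+\tau^2/2$,
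$$G_z(1,\lambda)\le\tau+\lambda\mu\le\lambda(\ln2-\tau^2/2).$$
Both bounds are at most $\lambda(\ln2-\tau^2/4)$, because $\tau<1$ and $\ln\frac43>\frac14$. □

To study $\Phi$, let $0<\sigma<\tau$ and $\xi=\sigma/\tau$. Summing a geometric progression gives $\psi_m(\tau-\sigma,\tau+\sigma)=g(m+1)$, where
$$g(j)=\ln\frac{\sinh j\sigma}{\sinh\sigma}-(j-1)\tau.$$
For real $j>0$ we have $g''(j)=-\sigma^2/\sinh^2j\sigma\in[-j^{-2},0)$. The maximum of $g$ is at
$$j^*=\frac{\operatorname{artanh}\xi}{\sigma}\ge\frac1\tau.$$
Let $m^*(\sigma)$ be the least integer $m\ge0$ that maximizes $g(m+1)$. Concavity gives $m^*(\sigma)+1\le\lceil j^*\rceil$, so $m^*(\sigma)<j^*$. Therefore
$$\int_0^\tau m^*(\sigma)\,d\sigma\le\int_0^1\frac{\operatorname{artanh}\xi}{\xi}\,d\xi=\frac{\pi^2}8.\tag{5.1}$$

**Lemma 5.2.** *The supremum in (1.3) is attained, and $0.837<c<0.842$.*

**Proof:** The function $\Phi(\tau)/\tau=\int_0^1\psi(\tau x,\tau(2-x))\,dx$ is finite and convex for $\tau>0$, so $\Phi$ is continuous. By (4.1), $\Phi(\tau)\to0$ as $\tau\to0$. For $\tau\ge\ln2$, (4.2) gives $\Phi(\tau)=\int_0^{\ln2}\psi(x,2\tau-x)\,dx$, which is nonincreasing in $\tau$. Hence the supremum is attained in $(0,\ln2]$.

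Substituting $j^*$ into $g$ gives
$$g(j^*)=\ln\frac{\xi}{\sqrt{1-\xi^2}}-\frac{\operatorname{artanh}\xi}{\xi}+\tau-\ln\sinh\sigma.$$
The integral of the first term over $0<\xi<1$ is $-\ln2$. Thus
$$\Phi(\tau)\le\overline\Phi(\tau):=\int_0^\tau g(j^*)\,d\sigma=\tau^2-\frac{\pi^2}8\tau-\int_0^\tau\ln(2\sinh\sigma)\,d\sigma.$$
The derivative $\overline\Phi{}'(\tau)=2\tau-\pi^2/8-\ln(2\sinh\tau)$ is convex. It is decreasing on $(0,0.23]$ and negative at $\ln2$. From
$$0\le\ln(2\sigma)+\sigma^2/6-\ln(2\sinh\sigma)\le\sigma^4/180$$
we obtain
$$\overline\Phi{}'(0.22)>0,\qquad-0.006<\overline\Phi{}'(0.23)<0,\qquad0.17707<\overline\Phi(0.23)<0.17708.$$
So the maximum of $\overline\Phi$ on $(0,\ln2]$ is attained in $[0.22,0.23]$ and is less than $0.1772$.

For $\tau=0.23$ we have $j^*>4$. Rounding $j^*$ to a nearest integer therefore lowers $g$ by at most $\frac12\cdot\frac1{16}\cdot\frac14=\frac1{128}$. Hence $\Phi(0.23)>0.17707-0.23/128>0.1752$. It follows that
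$$0.837<2\sqrt{0.1752}<c<2\sqrt{0.1772}<0.842.\qquad\square$$

**Theorem 5.3.** *For $\lambda\ge3$, $C(\lambda)=c$.*

**Proof:** By Lemma 4.1 it suffices to prove $C(\lambda)\ge c$. Let $\tau$ maximize $\Phi$, and put $\beta_0=c/2$ and $z=\tau/\beta_0$. For $0<x<z$, let $m(x)=m^*(\tau-\beta_0x)$. By (5.1) and Lemma 5.2,
$$\int_0^zm(x)\,dx\le\frac{\pi^2}{4c}<3.$$
Consider the finite convex function
$$B(\beta)=\beta+\int_0^z\psi_{m(x)}\big(\beta x,\ \beta(2z-x)\big)\,dx\qquad(\beta>0).$$
We have $B(\beta)\le\beta+\Phi(\beta z)/\beta\le\beta+\beta_0^2/\beta$, with equality throughout at $\beta_0$. A supporting line of $B$ at $\beta_0$ thus lies below the smooth function $\beta+\beta_0^2/\beta$ and touches it at its minimum. The line is therefore horizontal, and $B(\beta)\ge c$ for all $\beta>0$.

Finally, $\psi_m(x+\mu,y+\mu)=\psi_m(x,y)-m\mu$. So for $n=1$ and $p=\lambda$, the expression in braces in (1.1) is at least
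$$B(\beta)+\mu\Big(\lambda-\int_0^zm(x)\,dx\Big)\ge c.\qquad\square$$

**Corollary 5.4.** *Consider a sequence of pairs $(n,p)$ with $p\le n$ and $p\to\infty$.*

*(a) $\ln M(n,p)=(1+o(1))\sqrt n\,C(p/\sqrt n)$.*

*(b) $M(n,p)=2^{(1+o(1))p}$ if and only if $\limsup p/\sqrt n\le1$.*

*(c) If $p\ge3\sqrt n$, then $\ln M(n,p)=c\sqrt n+O(n^{1/3}\ln n)$.*

**Proof:** A canonical shape has at most one middle part, so $M(n,p)\le p2^{p-1}$. With (2.3) and Theorem 5.1, this proves (a) for $p\le\sqrt n$. For $p>\sqrt n$ we have $G(n,p)\ge\sqrt n\ln2$, and (a) follows from Theorem 4.4. Part (b) follows from (a), Theorem 5.1 and the monotonicity of $C$. Part (c) follows from Theorems 4.4 and 5.3. □

## 6. The complexity of finding an optimal partition

We now return to the optimization problem. The function $f$ is given by an oracle that returns its exact value at any real vector.

For a shape $s$, let $\pi(s)$ be a *size-consecutive* partition with that shape: a largest part receives the largest $\theta$'s, a next largest part receives the next ones, and so on. Let $\Theta(j)$ be the sum of the $j$ largest $\theta$'s. Any $k$ parts of a partition $\pi$ with shape $s$ contain at most $S_k(s)$ elements. Hence
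$$S_k(\theta^\pi)\le\Theta(S_k(s))=S_k(\theta^{\pi(s)})\qquad\text{for all }k.\tag{6.1}$$
Since $\Theta$ is nondecreasing, $\pi(s)$ is optimal for some canonical shape $s$. This is the reduction of Chang et al. (2006, Corollary 2.2).

**Theorem 6.1.** *For $n$ nonnegative $\theta$'s, at most $p\le n$ parts and Schur convex $f$, an optimal partition can be found deterministically with at most $\exp(G(n,p)+O(n^{1/3}\ln n))$ arithmetic operations and evaluations of $f$. In particular, $\exp((c+o(1))\sqrt n)$ always suffice.*

**Proof:** Run through all sets $A'$ of at most $K$ floating parts and all choices of a middle part, or of none. For each choice, form the sequence $u_j(A')$ and the classes in the proof of Lemma 3.3. List the selections $r$ with $w(r)\le n$. As $w$ increases in every coordinate, backtracking does this with polynomial work per selection.

Combine each selection with every choice of the numbers of upper parts in the remaining classes, of which there are at most $2K$. Form the resulting vector $s$ and, if it is feasible, evaluate $f(\theta^{\pi(s)})$. By Lemma 3.2 and the proof of Lemma 3.3, every canonical shape is generated, so the best partition found is optimal. At most $(n+1)^{3K+1}Z(n,p)$ vectors are formed. Lemmas 4.2 and 4.1 give the stated bounds. □

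An algorithm *solves* an instance for a class of functions with $\ell$ evaluations if, for every $f$ in the class, it makes at most $\ell$ evaluations and returns an optimal partition with probability at least $\frac12$. A *symmetric norm* is a norm invariant under permutations and sign changes of the coordinates. Such norms are Schur convex.

**Theorem 6.2.**

*(a) Suppose that an instance has $N$ nonmajorized shape-types and that all $\theta_j$ are positive. Solving it for all Schur convex functions requires at least $N/2-1$ evaluations.*

*(b) For $n\ge2$ and $1\le p\le n$, there is an instance with at most $p$ parts and $\theta_1=\cdots=\theta_n=1$ such that solving it for all symmetric norms requires at least $\exp(G(n,p)-O(n^{1/3}\ln n))-1$ evaluations.*

**Proof:** In each case we take a set $\mathcal S$ of pairwise inequivalent feasible shapes and construct functions $f_0$ and $f_s$ $(s\in\mathcal S)$ in the class such that:

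(i) the sets $\{y:f_s(y)\ne f_0(y)\}$ are pairwise disjoint;

(ii) every partition that is optimal for $f_s$ has shape equivalent to $s$.

Given these, fix the random choices of an algorithm and run it on $f_0$. By (i), its $\ell$ evaluations distinguish at most $\ell$ of the $f_s$ from $f_0$. On all the others it returns one and the same partition, which by (ii) is optimal for at most one of them. Averaging over the random choices gives $\ell+1\ge|\mathcal S|/2$.

(a) Let $\mathcal S$ be the set of canonical shapes. Let $\mathcal D$ be the set of vectors majorized by $\theta^\pi$ for some feasible $\pi$, and let $O_s$ be the set of coordinate permutations of $\theta^{\pi(s)}$. Since $\Theta$ is now strictly increasing, (6.1) shows that the sets $O_s$ are pairwise disjoint.

Suppose that a feasible $\theta^\pi$ majorizes $\theta^{\pi(s)}$. By (6.1), the shape of $\pi$ majorizes $s$, so it is equivalent to $s$. Applying (6.1) again gives $\theta^\pi\in O_s$. It follows that both $\mathcal D$ and $\mathcal D\setminus O_s$ are closed downward under majorization. Let $f_0$ and $f_s$ be the indicator functions of their respective complements. These functions are Schur convex and satisfy (i) and (ii).

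(b) Take the concentric instance of Theorem 4.4, and let $\mathcal S$ consist of its pairwise inequivalent extreme shapes. Here $\theta^\pi$ is the shape of $\pi$. By Lemma 2.1, every $s\in\mathcal S$ has the largest feasible Euclidean norm, say $\rho$. Put $f_0(y)=\|y\|_2$ and
$$f_s(y)=\max\Big\{\|y\|_2,\ \ \frac{1+\varepsilon}{\rho}\sum_i s_{[i]}\,|y|_{[i]}\Big\},$$
where $|y|$ is the vector of absolute values. The sum is the maximum of the inner products of $y$ with the signed permutations of $s$. Hence $f_s$ is a symmetric norm.

We have $f_s(y)\ne f_0(y)$ only if the angle between the decreasing rearrangements of $|y|$ and $s$ is less than $\arccos(1/(1+\varepsilon))$. The decreasing rearrangements of inequivalent feasible shapes are not proportional, since they have the same sum. Choose $\varepsilon>0$ so that $\arccos(1/(1+\varepsilon))$ is less than half of every angle between two of them. Then (i) holds. Also, $f_s(s)=(1+\varepsilon)\rho$, whereas $f_s\le\rho$ at every feasible shape not equivalent to $s$. This gives (ii). □

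*Remark.* Replacing $\theta_j$ by $-\theta_j$ and $f(y)$ by $f(-y)$ preserves Schur convexity. Theorem 6.1 therefore also holds for nonpositive $\theta$'s, and Theorem 6.2(a) for negative $\theta$'s.
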